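# Optimal Gaussian Process Regression with a Memory of $m$ Raw Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract— This paper determines how accurately a sensing agent can estimate a static Gaussian field when its only memory is a set of at most $m$ unprocessed measurements. The agent has a clock and makes one pass over a known number $n$ of noisy measurements, taken at independent and identically distributed locations. It may use any selection rule and any predictor. For a covariance function of finite rank $D$ and fixed $m$, we show that the smallest mean square error is $n^{-\alpha+o(1)}$, where $\alpha=\min\{1-3^{-m},2m/D\}$. We then show that, at fixed finite rank, $(1+o(1))\log_3\log n$ time-stamped measurements are necessary and sufficient to come within a constant factor of the error obtained from all $n$. For the radial basis kernel with uniform locations on a $d$-dimensional cube, we find the optimal exponent when $m$ is proportional to $(\log n/\log\log n)^d$. The exponent $1-3^{-m}$ comes from a new inequality for the total variation of a martingale.**

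## I. Introduction

Mobile sensor networks collect far more measurements than their agents can store. Gaussian process regression is a standard way to turn these measurements into a map of a field [1], but its cost grows with the data. One group of approximation methods maintains real-valued statistics of all past measurements [2], [3]. Another keeps a subset of the measurements and discards the rest [4], [5].

Oh, Xu, and Choi [6] argued for the second group, because a set of raw measurements has bounded size and can be passed directly to other agents. They gave conditions under which a subset predicts almost as well as the full data, and proposed reselecting the subset as measurements arrive, with the aim of estimating a field indefinitely in limited memory. Their work leads to a basic question: what is the best accuracy that such a memory can deliver?

Selection by predictive variance or mutual information depends only on locations, and its error stays above a constant multiple of $1/m$. Rules that look at the measured values do better. For finite-rank kernels, supervised kernel thinning [7] nearly attains the full-data rate with about $\sqrt n$ points. The closest work is by Immorlica, Lucier, Mobius, and Siderius [8]. They introduced online algorithms whose only state is a subset of the data, and the idea of recording an estimate through the choice of that subset. In fixed dimension, they attain the full-data rate for mean estimation and linear regression with $O(\log n)$ points. To our knowledge, this is the best earlier bound. Their nearly matching lower bound relies on an additional requirement that only recent points be kept, which is absent from [6].

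Inference with a limited number of bits has also been studied at length [9], [10]. Braverman, Garg, and Zamir [11] found that machines with few states can detect the bias of a coin down to a threshold of $n^{-1/3}$. Wu, Wang, and Deng [12] showed that order $\sqrt n$ states suffice to estimate a scalar mean with error $O(1/n)$. Since one time stamp has $n$ possible values, counting bits suggests that one retained measurement should be enough. This is false, because a memory of raw measurements is slow to write: choosing among $L$ arrivals takes $L$ steps.

In this paper, we determine the exponent that results from this restriction. For a constant field, memories of one, two, and three measurements give errors $n^{-2/3}$, $n^{-8/9}$, and $n^{-26/27}$, up to factors $n^{o(1)}$. At finite rank, the memory needed for the full-data rate is asymptotically $\log_3\log n$. Section II states the results. Section III proves lower bounds for all selection rules, and Section IV constructs rules that attain them.

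## II. Gaussian Process Regression with Raw Memory

### A. Measurements and Selection Rules

Let $z$ be a zero-mean Gaussian process with continuous paths on a compact set $\mathcal D\subset\mathbb R^d$, and let $\mathcal K$ be its covariance function. At time $t=1,\dots,n$, the agent receives
$$\xi_t=(X_t,y_t),\qquad y_t=z(X_t)+w_t .$$
The locations $X_t$ have law $\mu$, and $w_t\sim\mathcal N(0,\sigma_w^2)$ with $\sigma_w>0$. The locations, noises, and field are mutually independent.

Write $z=\sum_l\theta_l\phi_l$ for the Karhunen–Loève expansion in $L^2(\mu)$. The functions $\phi_l$ are orthonormal and each is bounded. The coefficients $\theta_l\sim\mathcal N(0,\lambda_l)$ are independent, with $\lambda_1\ge\lambda_2\ge\cdots$. The *rank* $D\geq1$ is the number of positive $\lambda_l$.

A *selection rule* maintains sets
$$S_0=\emptyset,\qquad S_t\subseteq S_{t-1}\cup\{(t,\xi_t)\},\qquad |S_t|\le m .$$
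It chooses $S_t$ using $t$, $S_{t-1}$, $\xi_t$, and fresh randomness. It knows $n,\mathcal K,\mu,\sigma_w$, and nothing else is carried between steps. The prediction $\hat z$ is any function of $S_n$. Define
$$e_m(n)=\inf\ \mathbb E\|\hat z-z\|^2_{L^2(\mu)},$$
where the infimum is over rules and predictors. Let $e_\infty(n)$ be the error of the posterior mean given all $n$ measurements.

Suppose a rule ignores the values $y_t$. Even if all other coefficients are revealed, the posterior variance of $\theta_1$, and hence the error, is at least
$$\big(\lambda_1^{-1}+m\|\phi_1\|_\infty^2/\sigma_w^2\big)^{-1}.\tag{1}$$

### B. The Optimal Error

In all statements, $\mathcal K,\mu,\sigma_w$ are fixed and $n\to\infty$.

**Theorem 1:** Suppose that the rank $D$ is finite. For every fixed $m\ge1$,
$$e_m(n)=n^{-\alpha+o(1)},\qquad \alpha=\min\Big\{1-3^{-m},\ \frac{2m}{D}\Big\}.\tag{2}$$

The term $2m/D$ is the cost of holding the answer, and the term $1-3^{-m}$ is the cost of accumulating evidence. Once $m\ge D/2$, each further measurement divides the gap to the full-data exponent by three.

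**Theorem 2:** Suppose that the rank $D$ is finite, and fix $\epsilon\in(0,1)$.

(a) If $1\le m\le(1-\epsilon)\log_3\log n$, then $e_m(n)/e_\infty(n)\to\infty$.

(b) If $m\ge(1+\epsilon)\log_3\log n$, then $\limsup e_m(n)/e_\infty(n)\le D$.

(c) If $m\ge(D+\epsilon)\log_3\log n$, then $e_m(n)/e_\infty(n)\to1$.

The next result concerns the kernel used in [6], which has infinite rank.

**Theorem 3:** Let $\mu$ be uniform on $[-1,1]^d$, and let $\mathcal K(X,X')=\sigma_f^2\exp(-\|X-X'\|^2/2\sigma_l^2)$. Put
$$\ell_n=\frac1{2(d+1)!}\Big(\frac{\log n}{\log\log n}\Big)^d .$$
If $m/\ell_n\to\beta\in(0,\infty)$, then $e_m(n)=n^{-\min\{1,\,\beta^{1/(d+1)}\}+o(1)}$.

Two features of the model can be relaxed.

**Corollary 1:** (a) Theorems 1 and 3 remain true if the agent keeps its clock but stores only the pairs $(X_t,y_t)$, without time stamps.

(b) In the setting of Theorem 1, for every $\epsilon>0$, a single rule with $m+\lfloor D/2\rfloor+1$ time-stamped measurements and no horizon has error at most $t^{-\alpha+\epsilon}$ at every large time $t$.

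## III. Limits of Measurement Selection

As is usual for the coin problem [11], we follow the conditional probability of a final decision as the data arrive. The total variation of this martingale bounds the sensitivity of the decision to the field. We bound the variation by induction on the number of measurements that determine the martingale.

### A. Marked Processes

The induction restricts to events and stops processes, so we allow finite measures and drift. Let $P$ be a measure of total mass $M<\infty$ on a standard Borel space with filtration $(\mathcal F_t)_{0\le t\le T}$. We write $E$ for integration against $P$. Conditional laws are those of $P/M$.

A *marked process of order $j$* consists of the following adapted objects:

1. Random elements $\xi_t$, each independent of $\mathcal F_{t-1}$.
2. Index sets with $A_0=\emptyset$, $A_t\subseteq A_{t-1}\cup\{t\}$, and $|A_t|\le m$.
3. A real process $Z_t$.
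4. Events $\mathcal E_t$, on which step $t$ is called *marked*. On $\mathcal E_t$ we require, for a deterministic function $\psi_t$,
$$|A_t\cup\{t\}|\le j,\qquad Z_t=\psi_t\big(A_t,(\xi_i)_{i\in A_t\cup\{t\}}\big).$$

With $\Delta Z_t=Z_t-Z_{t-1}$, the marked variation and the drift are
$$V=\sum_t E\big[|\Delta Z_t|;\mathcal E_t\big],\qquad \Gamma=\sum_tE\big|E[\Delta Z_t\mid\mathcal F_{t-1}]\big| .$$
A process can always be lengthened by idle, unmarked steps.

**Theorem 4:** Let $1\le j\le m$, $\gamma=3^{-j}$, and $n\ge3$, and let $T\le2n$ be a power of two. Consider a marked process of order $j$ and numbers $h,p>0$. Suppose that $|Z_t-Z_0|\le h$ for all $t$, and that $P(Z_0\in J)\le p$ for every closed interval $J$ of length $h$. Then
$$V\le\Lambda^j\,T^{(1-\gamma)/2}\big(h\,p^{\gamma}M^{1-\gamma}+\Gamma\big),\tag{3}$$
where $\Lambda=c_02^mm^2\log^2n$ and $c_0$ is an absolute constant.

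The proof uses a lemma which says that the process cannot often move far, and cannot often leave a crowded position. In the lemma and the proof of Theorem 4, $\lesssim$ hides absolute constants.

Divide $(0,T]$ into blocks $I=(u,u+a]$ of equal length. In each block, let $\tau_g$ be the first time $t\in I$ with $|Z_t-Z_u|>g$, or $\infty$ if there is none. Put
$$Y_g=|Z_{\tau_g}-Z_u|\,\mathbf 1\{\tau_g<\infty\},\qquad \pi(x,g)=P(|Z_u-x|\le g).$$

**Lemma 1:** If the hypotheses of Theorem 4 hold with $h=p=1$, then for $0<g\le1$,
$$\sum_IE\big[Y_g^2+Y_g\,\pi(Z_u,2g)\big]\lesssim M+\Gamma .$$

*Proof:* For a smooth convex function $F$, let
$$B_F(x,x')=F(x')-F(x)-F'(x)(x'-x)\ge0 .$$
Let $W$ be an adapted process with drift $\Gamma_W$, and suppose that $|F'|\le L$ on its range. For stopping times $0=s_0\le\dots\le s_k$,
$$\sum_iE\,B_F(W_{s_{i-1}},W_{s_i})\le E[F(W_{s_k})-F(W_0)]+L\Gamma_W.\tag{4}$$
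Indeed, the linear terms form a sum of increments of $W$ with predictable coefficients bounded by $L$.

Take $W=Z-Z_0$ and $F(x)=x^2$, and stop at the block ends and at the finite times $\tau_g$. This gives $\sum_IEY_g^2\le M+2\Gamma$.

For the second term, take two copies $Z,Z'$ under $P\otimes P$, restricted to $|Z_0-Z_0'|\le4$. Each section of this event has mass at most $8$. The event contains every pair with $|Z_u-Z'_u|\le2g$. In each block, first advance $Z$ while holding $Z'$ fixed, and then advance $Z'$. The process $W=Z-Z'$ has drift at most $16\Gamma$. For $F(x)=(g^2+x^2)^{1/2}$, the right side of (4) is therefore at most $16(M+\Gamma)$.

We have $F''\gtrsim1/g$ on $[-5g/2,5g/2]$. Hence $B_F(x,x')\gtrsim|x'-x|$ whenever $|x|\le2g$ and $|x'-x|>g$. The term of (4) in which $Z$ advances from $u$ to $\min\{\tau_g,u+a\}$ is thus at least a constant times $E[Y_g\pi(Z_u,2g)]$. ∎

### B. Proof of Theorem 4

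We use strong induction on $j$. For $j=1$, only the class $a=1$ below occurs, and it does not use the induction hypothesis.

*Step 1: Normalization.* If $0<M<p$, replace $p$ by $M$. After rescaling $Z$ and $P$, we may assume that $h=p=1$ and $M\ge1$.

At a marked step, $A_t$ has at most $2T^{j-1}$ possible values. For each of them, $Z_0$ must lie within distance $1$ of a function of the $\xi_i$, which are independent of $Z_0$. Hence $P(\mathcal E_t)\le4T^{j-1}$ and $V\le8T^j$. This proves (3) when $M>T^{2j}$, so assume that $M\le T^{2j}$.

Let $g_0$ be the largest power of two not exceeding $1/(MT)$. Put $\mathcal G=\{g_0,2g_0,4g_0,\dots,2\}$. Then $|\mathcal G|\lesssim m\log n$.

*Step 2: Classes of marked steps.* For a marked step $t$, let $i=\min(A_t\cup\{t\})$. Let $(u,u+a]$ be the smallest dyadic interval containing $i$ and $t$.

- If $a=1$, set $k=1$ and $j'=0$.
- If $a\ge2$, the midpoint $v=u+a/2$ satisfies $i\le v<t$. Set $k=|A_t\cap(u,v]|$ and $j'=j-k\ge1$.

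There are $O(m\log n)$ classes $(a,k)$. Fix one, put $\gamma'=3^{-j'}$, and use blocks of length $a$. Since $2k+1\le3^k$, both cases satisfy
$$\gamma'/(2k+1)\ge\gamma .\tag{5}$$
In Steps 3–6, we count only the marked steps of this class.

*Step 3: Scales.* Let $\eta\ge0$ be a parameter. In a given block, call $x$ *$g$-thin* if $g+\pi(x,g)\le\eta$. The $g$-thin points in any interval of length $g$ have mass at most $\eta$ under the law of $Z_u$.

Let $g_*$ be the largest $g\in\mathcal G$ for which $Z_u$ is $g$-thin, or $g_0$ if there is none. For $g\in\mathcal G$ with $g_*\le g\le1$, we have $2g+\pi(Z_u,2g)>\eta$. Also, $gY_g\le Y_g^2$ and $\tau_2=\infty$. Lemma 1 gives
$$\Phi:=\sum_I\sum_{g\in\mathcal G}E[Y_g;\,g\ge g_*]\lesssim|\mathcal G|(M+\Gamma)\,\omega,\qquad \omega=\min\{1/\eta,\sqrt{T/a}\}.\tag{6}$$
The bound with $\sqrt{T/a}$ follows from the bound on $\sum_I EY_g^2$ by Cauchy–Schwarz.

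Every step in a block is of one of three types:

(i) $t=\tau_g$ for some $g\ge g_*$;

(ii) $\tau_g<t<\tau_{2g}$ for some $g\ge g_*$;

(iii) $t<\tau_{g_*}$.

Since $|\Delta Z_{\tau_g}|\le2Y_g$, type (i) contributes at most $2\Phi$.

For the other types, let $Z^g$ be $Z$ with its increments at times $t\ge\tau_g$ deleted. This process is adapted and stays within $g$ of $Z_u$. Let $\Gamma_I$ be the part of $\Gamma$ from block $I$. For a stopping time $r\geq u$ and an event $\mathcal B\in\mathcal F_r$, the drift of $Z^g$ on $\mathcal B$, over the part of the block after $r$, is at most
$$\Gamma_I+2E[Y_g;\mathcal B].\tag{7}$$
This follows from $\Delta Z^g_t=\Delta Z_t\mathbf 1\{t\le\tau_g\}-\Delta Z_t\mathbf 1\{t=\tau_g\}$, in which the first indicator is predictable.

*Step 4: Type (ii).* This type requires $a\ge2$. Fix a block and a scale $g\le1$. Put $r=\max\{\tau_g,v\}$ and
$$\mathcal B=\{g\ge g_*,\ r<\min(\tau_{2g},u+a)\}.$$
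On $\mathcal B$, condition on $\mathcal F_r$. Sort the marked steps in $(r,\tau_{2g})$ by the set $A_t\cap[1,r]\subseteq A_r$, which has at most $2^m$ values.

For each value, the process $Z^{2g}$ after time $r$, with index sets $A_t\setminus[1,r]$, is a marked process of order $j'$. It has $h=4g$ and $M=p=1$. Apply the induction hypothesis with horizon $a$, and integrate over $\mathcal B$. Using (7) and the inequality $g\le Y_g$ on $\mathcal B$, the sum over blocks and scales is
$$\lesssim2^m\Lambda^{j'}a^{(1-\gamma')/2}\big(\Phi+|\mathcal G|\Gamma\big).\tag{8}$$

*Step 5: Type (iii).* If $Z_u$ is not $g_0$-thin, each step of this type has size at most $2g_0$. These steps contribute at most $2g_0MT\le2$ in total. Otherwise $Z_u$ is $g$-thin for $g=g_*\le\eta$.

Suppose first that $a\ge2$. Fix a block, a scale $g\le\eta$, a set $B\subseteq(u,v]$ of size $k$, and a value $b$ of $(\xi_i)_{i\in B}$. Condition $P$ on this value, keeping total mass $M$, and restrict it to
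$$\{g_*=g,\ Z_u\text{ is $g$-thin},\ \tau_g>v,\ B\subseteq A_v\}.$$
Call the remaining mass $M_{B,b}$. Start $Z^g$ at time $v$, with index sets $A_t\setminus[1,v]$. Keep only the marks with $t<\tau_g$ and $A_t\cap[1,v]=B$. This is a marked process of order $j'$ with $h=2g$.

We may take $p=4\eta$ for this process. If $Z_v$ lies in a given interval of length $2g$, then $Z_u$ is a $g$-thin point in a given interval of length $4g$. Conditioning on $b$ has not changed the law of $Z_u$, since every index in $B$ exceeds $u$.

Integrating over the law of $b$, we have $\sum_B\int M_{B,b}\le2^mM$. There are at most $a^k$ sets $B$, so Hölder's inequality gives
$$\sum_B\int M_{B,b}^{1-\gamma'}\le a^{k\gamma'}(2^mM)^{1-\gamma'} .$$
Apply the induction hypothesis and (7), and sum over the $T/a$ blocks and the scales $g\le\eta$. The contribution is
$$\lesssim2^m\Lambda^{j'}a^{(1-\gamma')/2}\big(\Psi+\Phi+|\mathcal G|\Gamma\big),\qquad \Psi=\frac Ta\,\eta^{1+\gamma'}a^{k\gamma'}M^{1-\gamma'}.\tag{9}$$

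Now suppose that $a=1$. Then $Z_t$ is one of two functions of $\xi_t$, which is independent of $Z_{t-1}$. A marked step of size at most $g$ from a $g$-thin point therefore has mass at most $4\eta$. Summing over $g\le\eta$ and $t$ gives $O(T\eta^2)$. Since $\Psi=T\eta^2$ in this case, (9) holds again.

*Step 6: Choice of $\eta$.* Put $s=a^{k+1/2}/(M\sqrt T)$. If $s\ge1$, take $\eta=0$, so that $\Psi=0$. If $s<1$, take
$$1/\eta=\sqrt{T/a}\ s^{\gamma'/(2+\gamma')},$$
for which substitution gives $\Psi=M/\eta=M\omega$. In both cases,
$$a^{(1-\gamma')/2}\omega=\sqrt T\,\big(sM\sqrt T\big)^{-\frac{\gamma'}{2k+1}}\min\{1,s\}^{\frac{\gamma'}{2+\gamma'}}\le T^{(1-\gamma)/2}M^{-\gamma}.$$
The inequality uses $2+\gamma'\le2k+1$, $M\sqrt T\geq 1$, and (5). We also have $a^{(1-\gamma')/2}\le T^{(1-\gamma)/2}$.

By (6), (8), and (9), the class contributes
$$\lesssim2^m|\mathcal G|\,\Lambda^{j-1}T^{(1-\gamma)/2}\big(M^{1-\gamma}+\Gamma\big).$$
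Summing over the $O(m\log n)$ classes proves (3) for a sufficiently large $c_0$. ∎

### C. Lower Bounds on the Prediction Error

**Theorem 5:** For every field in Section II-A, there is a constant $C$ such that, for all $m\ge1$, $n\ge3$, and finite $k\le D$,
$$e_m(n)\ge e^{-Cm(m+\log\log n)}\,n^{-(1-3^{-m})},\tag{10}$$
$$e_m(n)\ge(\lambda_1\cdots\lambda_k)^{1/k}\,(Cn)^{-2m/k}.\tag{11}$$

*Proof:* Fix a rule and a realization of the field. Let $f$ be a function of $S_n$ with values in $[0,1]$. Let $\mathcal F_t$ be the history up to time $t$, and put $Z_t=\mathbb E[f\mid\mathcal F_t]$. Since $S_t$ is a Markov chain, $Z_t$ is a function of $t$ and $S_t$.

Let $A_t$ be the set of time stamps in $S_t$, and mark the steps with $A_t\ne A_{t-1}$. At such a step, either $t\in A_t$ or the memory has shrunk. Hence $|A_t\cup\{t\}|\le m$, and we have a marked process of order $m$ with $h=p=M=1$ and $\Gamma=0$.

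At an unmarked step, $\Delta Z_t$ has a value determined by $\mathcal F_{t-1}$. The martingale property then gives
$$\mathbb E\big[|\Delta Z_t|;\mathcal E_t^c\mid\mathcal F_{t-1}\big]=\big|\mathbb E[\Delta Z_t;\mathcal E_t\mid\mathcal F_{t-1}]\big| .$$
Thus $\sum_t\mathbb E|\Delta Z_t|\le2V$.

Now vary $\theta_1$ with the other coefficients fixed. Differentiating the Gaussian likelihood gives
$$\frac{\partial}{\partial\theta_1}\mathbb Ef=\sigma_w^{-2}\sum_t\mathbb E\big[\Delta Z_t\,w_t\phi_1(X_t)\big].$$
Split each term according to whether $|w_t|\le\log n$, and apply Theorem 4. The derivative is bounded in absolute value by
$$L=C'\Lambda^mn^{(1-3^{-m})/2}\log n,$$
where $C'$ is chosen so that $L\geq 1$.

Consequently, two values of $\theta_1$ at distance $\delta=1/(2L)$ give laws of $S_n$ at total variation distance at most $1/2$. Since $(x-\theta)^2+(x-\theta-\delta)^2\ge\delta^2/2$, the mean square errors of any estimator at these two values sum to at least $\delta^2/4$. Integrate over $\theta\in[0,1]$, using a positive lower bound for the prior density on $[0,2]$. Averaging over the other coefficients proves (10).

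For (11), define a reference law for $S_n$. Choose uniformly one of the at most $(n+1)^m$ possible sets of stamps. Attach independent locations with law $\mu$ and independent standard Cauchy values.

Given $z$, the probability of retaining specified stamps with specified values is at most the probability that those values occur. The density of $S_n$ with respect to the reference law is therefore at most $[C''(n+1)(1+\|z\|_\infty^2)]^m$. Hence the mutual information satisfies $I(z;S_n)\le m\log(Cn)$.

If the error is $e$, each coefficient is estimated with mean square error at most $e$. The Gaussian maximum entropy bound then gives $I(z;S_n)\ge\frac12\sum_{l\le k}\log(\lambda_l/e)$. Comparing the two bounds proves (11). ∎

## IV. Optimal Selection Rules

Throughout this section, we condition on the field when analyzing a rule, so that the measurements are independent and identically distributed. Call an event *rare* if its probability is $O(n^{-9})$. We clip every coefficient estimate to $[-n,n]$. By Cauchy–Schwarz, a rare event then adds $O(n^{-5/2})$ to its mean square error. By Fernique's theorem, the event $\|z\|_\infty>\log n$ is rare.

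### A. Measurements as Registers

A *program* divides time into predetermined windows and assigns each window to one of $m$ *registers*. During a window of length $L$, the rule replaces the measurement in that register by one measurement from the window. The offset of this measurement in the window is a symbol in $\{0,\dots,L-1\}$. We call this operation an *instruction*. A time stamp reveals both the register and its symbol.

The symbol can be drawn from any distribution $q$ determined by the memory at the start of the window. To do so, accept offset $v$ with probability $q(v)/\sum_{v'\ge v}q(v')$, unless the memory already contains a measurement from this window. The choice does not depend on the values in the window. The accepted measurement is therefore a fresh sample, independent of its symbol and of the past.

Thus every program is a selection rule, and writing one of $L$ symbols takes $L$ steps.

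### B. A Fixed Number of Measurements

A sum of $q^2$ terms fluctuates over about $q$ values, so one register can follow it in about $q^3$ steps. The next register can then afford an alphabet of size $q^3$. This is the source of the powers of three.

To handle the unknown mean, we count modulo an integer and learn the digits from fine to coarse, shrinking the counter as the stored answer grows. These two devices are used for finite-state machines in [12].

**Lemma 2:** Fix $m,D$, and $\epsilon>0$, and define $\alpha$ by (2). Let $f_1,\dots,f_D$ be functions of a measurement, bounded in absolute value by $G$, where $1\le G\le(\log n)^{O(1)}$. For large $n$, there is a program with $m$ registers and duration at most $n$ with the following property. For any independent, identically distributed stream, it estimates every $\mathbb Ef_l$ within $n^{-\alpha/2+\epsilon}$ with probability at least $1-n^{-10}$.

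*Proof:* Write $\langle x\rangle=\lfloor x+\zeta\rfloor$, where $\zeta$ is a fresh uniform variable on $[0,1)$. This rounding is unbiased and commutes with reduction modulo an integer. For one function $f$ and positive integers $q_1,\dots,q_m$, define
$$U_0=f(\xi),\qquad U_j=\frac1{q_j}\sum_{i=1}^{q_j^2}\langle U_{j-1,i}\rangle,$$
where the $U_{j-1,i}$ are independent copies of $U_{j-1}$. Then $\mathbb EU_m=q_1\cdots q_m\,\mathbb Ef$.

By Hoeffding's lemma, all these variables and their rounded versions are sub-Gaussian with variance proxy at most $G^2+m$. A program of duration $n$ involves $O(n)$ of them. With probability at least $1-n^{-10}$, they all lie within $H=(G+m)\log n$ of their means. We work on this event.

For an integer $R>4H$, Algorithm 1 computes $U_j$ modulo $R$.

> **Algorithm 1** Count$(j)$, using registers $1,\dots,j$
>
> If $j=1$, take a fresh measurement into register 1.
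>
> For $i=1,\dots,q_j^2$:
>
> 1. If $j=1$, let $x$ be the value of $f$ at the measurement in register 1. Otherwise run Count$(j-1)$ and let $x$ be its output.
> 2. Perform the following in one instruction on register $j$. Draw $\langle x\rangle$. If $i=1$, set $r=\langle x\rangle\bmod R$ and $c=0$. Add to $c$, modulo $q_jR$, the integer nearest to $r$ that is congruent to $\langle x\rangle$ modulo $R$. Write the symbol $(r,c)$.
>
> Output $c/q_j$, which can be read from register $j$.

The true values $\langle U_{j-1,i}\rangle$ differ from the first one by at most $2H<R/2$. The integers added in line 2 therefore all differ from the true values by the same multiple of $R$. The total discrepancy is a multiple of $q_j^2R$, which vanishes modulo $q_jR$. This proves correctness by induction.

Suppose that each register also carries a payload with at most $\kappa$ values, copied at every instruction. The duration $T_j$ of Count$(j)$ satisfies
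$$T_1\le2\kappa R^2q_1^3,\qquad T_j\le q_j^2\,(T_{j-1}+\kappa R^2q_j).$$
For $q_j=q^{3^{j-1}}$, this gives
$$T_m\le(m+1)\kappa R^2q^{3^m}.\tag{12}$$

Fix an integer $s$. Let $b$ be the largest integer for which $B=b^{(3^m-1)/2}$ is at most $n^{\alpha/(2s+6)}$. Put $\rho=\lceil(9BH)^{1/m}\rceil$ and $R=\rho^m$.

Run stages $k=s,s-1,\dots,1$. In stage $k$, for each $f_l$ in turn, run Count$(m)$ with $q=b^k$. This gives the residue modulo $R$ of an integer $I_{k,l}=\lfloor U_m\rfloor$ satisfying
$$|I_{k,l}-B^k\,\mathbb Ef_l|\le H+1 .$$
Append one base-$\rho$ digit of this residue to each payload, writing register $m$ last.

During stage $k$, we have $\kappa\le\rho^{D(s-k+1)}$. By the definition of $\alpha$, each of $\rho^D$, $b^{3^m}$, and $R^2$ is at most $B^{2/\alpha}n^{o(1)}$. By (12), the total duration is at most $B^{2(s+2)/\alpha}n^{o(1)}\le n$.

To decode, put $I_{0,l}=0$. Since
$$|I_{k,l}-BI_{k-1,l}|\le(B+1)(H+1)<R/2,$$
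the stored residues determine $I_{1,l},\dots,I_{s,l}$ in turn. The estimate $I_{s,l}/B^s$ has error at most $n^{-\alpha s/(2s+6)+o(1)}$. Taking $s$ large completes the proof. ∎

*Proof of Theorem 1:* The lower bound follows from (10) and from (11) with $k=D$. For the upper bound, let $f_l$ be $\phi_l(X)$ times $y$ clipped to $[-2\log n,2\log n]$. If $\|z\|_\infty\le\log n$, then $|\mathbb Ef_l-\theta_l|=O(n^{-10})$. Apply Lemma 2 and let $\epsilon\to0$. ∎

### C. Reaching the Full-Data Error

*Proof of Theorem 2:* Jensen's inequality, applied to the posterior covariance matrix, gives
$$e_\infty(n)\ge\sum_{l\le D}(\lambda_l^{-1}+n/\sigma_w^2)^{-1}=(1-o(1))D\sigma_w^2/n .\tag{13}$$

We first prove (b) and (c). Fix $\delta\in(0,1/10)$. Use $D$ registers and $\lfloor\delta n\rfloor$ steps to run the program of Theorem 1, whose exponent is then at least $2/3$. Outside a rare event, this gives $\tilde z=\sum_l\tilde\theta_l\phi_l$ with $|\tilde\theta_l-\theta_l|\le n^{-0.3}$. Freeze these registers and condition on their contents.

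Let $\chi$ denote clipping to $[-c,c]$, and put
$$f_l(X,y)=\phi_l(X)\,\chi(y-\tilde z(X))\big/\,\mathbb P(|w_1|\le c).$$
The smooth function $x\mapsto\mathbb E\chi(w_1+x)$ vanishes at zero and has derivative $\mathbb P(|w_1|\le c)$ there. For a large constant $c$ and large $n$, we therefore have
$$\mathbb Ef_l=\theta_l-\tilde\theta_l+O(n^{-0.6}),\qquad\mathbb Ef_l^2\le(1+\delta)\sigma_w^2,\qquad|f_l|=O(1).$$

We average $f_l$ through a cascade with sizes $N_0,N_1,\dots$. Each size is a multiple of the previous one and at least twice as large. The constant $N_0$ is chosen after $c$, and is large enough that $\sum_jN_j^{-\delta}\le\delta\min\{1,\sigma_w^2\}/D$.

Level 0 takes $N_0$ consecutive measurements into $N_0$ registers. Its output $Q_0$ is the sum of $f_l$ over them. Level $j\geq1$ uses one register to add up $N_j/N_{j-1}$ successive outputs of level $j-1$. Each of these is first rounded, without bias, to an adjacent multiple of $N_{j-1}^{1/2-\delta}$. The output $Q_j$ satisfies
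$$\mathbb EQ_j=N_j\mathbb Ef_l,\qquad \operatorname{var}Q_j\le(1+2\delta)\sigma_w^2N_j .$$

Partial sums at level $j$ are always $O(N_j)$. By Hoeffding's lemma, outside a rare event they are all $O(N_jn^{-0.3}+\sqrt{N_j}\log n)$. For large $N_0$ and $n$, an alphabet of size at most $N_{j-1}^{1-\delta}$ therefore suffices in either of the following cases:

- $N_j\le N_{j-1}^{5/4}$, which needs $O(N_{j-1}^{3/4+\delta})$ symbols.
- $(\log n)^{1/\delta}\le N_{j-1}\le n^{1/5}$ and $N_j\le N_{j-1}^{3-8\delta}$, which needs $O(N_{j-1}^{1-2\delta})$ symbols.

Choose each $N_j$ as large as these cases permit, subject to $N_j\le n^{0.9}$, until it exceeds $n^{0.9}/2$. One more level of the first kind then reaches any desired size $N\in[n/(2D),n]$, up to a factor $1-o(1)$. The number of levels is at most
$$\frac{\log\log n}{\log(3-8\delta)}+O(\log\log\log n).$$
Writing at level $j$ costs at most $N_{j-1}^{-\delta}$ steps per measurement used. Even with $D$ cascades sharing level 0, the duration is at most $(1+\delta)N$.

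Let $Q$ be the final output. The estimate $\tilde\theta_l+Q/N$ has mean square error at most $(1+2\delta)\sigma_w^2/N+O(n^{-1.2})$. For (c), run $D$ cascades on the same measurements, with $N\ge(1-3\delta)n$. For (b), reuse one cascade for the coefficients in turn, with $N\ge(1-3\delta)n/D$, keeping a separate top register for each. Let $\delta\to0$ and compare with (13).

These constructions also show that $e_\infty(n)=O(1/n)$. Under the assumption of (a), inequality (10) gives
$$n\,e_m(n)\ge\exp\big((\log n)^\epsilon-O((\log\log n)^2)\big)\to\infty,$$
which proves (a). ∎

### D. The Radial Basis Kernel

*Proof of Theorem 3:* Fix $a>0$ and put $k=\lfloor a\log n/\log\log n\rfloor$. Then $k^k=n^{a+o(1)}$ and $e^{O(k)}=n^{o(1)}$. There are $N=\binom{k+d}d$ multi-indices $\nu$ with $|\nu|\le k$, and
$$\sum_{|\nu|\le k}\frac{k-|\nu|}2\log k=\frac12\binom{k+d}{d+1}\log k=(a^{d+1}+o(1))\,\ell_n\log n .\tag{14}$$
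Let $p_\nu$ be the orthonormal tensor Legendre polynomials.

*Upper bound.* Take $a\le1$ with $a^{d+1}<(1-\epsilon)\beta$, for a small $\epsilon>0$. By Rodrigues' formula, $\vartheta_\nu=\int zp_\nu\,d\mu$ is the integral of $\partial^\nu z$ against a weight bounded by $1/\nu!$. Differentiating the kernel gives $\operatorname{var}\partial^\nu z(X)\le\sigma_f^2(2/\sigma_l^2)^{|\nu|}\nu!$. Hence
$$\operatorname{var}\vartheta_\nu\le C^{|\nu|+1}/|\nu|! .$$
The terms with $|\nu|>k$ have total variance at most $e^{O(k)}k^{-k}=n^{-a+o(1)}$. Since $k^i/i!\le e^k$, outside a rare event we have $|\vartheta_\nu|\le e^{C'k}k^{-|\nu|/2}$ for all $|\nu|\le k$.

Estimate these coefficients one at a time, as in Theorem 1, allowing $\lfloor n/(2N)\rfloor$ steps for each. Lemma 2 applies with $D=1$ because $|p_\nu|\le(2k+1)^{d/2}$. A constant number of working registers gives squared error at most $n^{-1+\epsilon}$ per coefficient.

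Clip each estimate to the range above and round it to a multiple of $k^{-k/2}$. By (14), the results occupy $(a^{d+1}+o(1))\ell_n\log_2n$ bits. They fit in the remaining registers at $\lfloor(1-\epsilon)\log_2n\rfloor$ bits each, and appending them takes $O(Nn^{1-\epsilon})$ steps in total. The error is at most $n^{-a+o(1)}+n^{-1+\epsilon+o(1)}$. Let $\epsilon\to0$ and $a\to\min\{1,\beta^{1/(d+1)}\}$.

*Lower bound.* We have $\mathcal K(X,X')=\sum_\nu h_\nu(X)h_\nu(X')$, where
$$h_\nu(X)=\sigma_f\,e^{-\|X\|^2/2\sigma_l^2}\,X^\nu\big/\big(\sigma_l^{|\nu|}\sqrt{\nu!}\big).$$
The covariance operator dominates the part of this sum with $|\nu|\le k$. Thus $\lambda_1\cdots\lambda_N$ is at least the Gram determinant of those $h_\nu$.

The polynomial $p_\nu$ is orthogonal to every monomial of degree at most $|\nu|$ other than $X^\nu$, and $\int X^\nu p_\nu\,d\mu\ge4^{-|\nu|}$. So $X^\nu$ is at distance at least $4^{-|\nu|}$ from the span of those other monomials. The Gaussian factor is bounded below on the cube, and $\nu!\le k^{|\nu|}$. Gram–Schmidt orthogonalization in order of degree gives
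$$\lambda_1\cdots\lambda_N\ge e^{-O(kN)}\prod_{|\nu|\le k}k^{-|\nu|}.$$
If $a^{d+1}>\beta$, then (11) and (14) give $e_m(n)\ge e^{-O(k)}k^{-k}=n^{-a+o(1)}$. Finally, (1) with $m=n$ gives $e_m(n)\ge e_\infty(n)\ge c/n$. ∎

### E. Removing Time Stamps or the Horizon

*Proof of Corollary 1:* (a) The lower bounds still apply. For the upper bounds, write $y=\bar y+n^{-20}\zeta$, where $\bar y$ is a multiple of $n^{-20}$ and $\zeta\in[0,1)$. The Gaussian density has bounded variation. The whole stream is therefore within total variation distance $O(n^{-19})$ of one in which the $\zeta_t$ are uniform and independent of everything else.

Divide $[0,1)$ into $2m$ equal parts, each labeled by a register and a parity bit. Successive instructions on a register use alternating parities. For an instruction with $L$ symbols and distribution $q$, divide the appropriate part into $L$ equal pieces. Until a measurement is accepted, accept one whose $\zeta$ lies in piece $v$ with probability $q(v)$. The clock and the stored parity show whether this has happened.

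Each step succeeds with probability $1/(2mL)$. The accepted symbol has law $q$, and the accepted pair $(X,\bar y)$ is fresh. With windows of length $2mL\lceil\log^2n\rceil$, all instructions succeed outside a rare event. We use $\bar y$ in place of $y$. In Theorems 1 and 3, the slowdown is a factor $n^{o(1)}$, so the exponents are unchanged.

(b) Divide time into epochs $(2^i,2^{i+1}]$. In the first half of an epoch, run the program of Theorem 1 with $n=2^{i-1}$. Clip its estimates to $[-\log n,\log n]$ and round them to multiples of $n^{-1/2}$. The result has $n^{D/2+o(1)}$ possible values, so it can be copied into the $\lfloor D/2\rfloor+1$ spare registers during the second half. Predict from the working registers in second halves and from the spare registers in first halves. ∎

## V. Conclusions

In this paper, we have determined the optimal error exponent for estimating a finite-rank Gaussian field from a fixed number of retained measurements. Once the answer fits in memory, each additional measurement divides the gap to the full-data exponent by three, and the full-data rate is reached at $(1+o(1))\log_3\log n$ measurements. We have also found the exponent for the radial basis kernel on a cube when the memory is proportional to $(\log n/\log\log n)^d$. The optimal predictors decode the way the subset was chosen; they do not apply the usual regression formula to it.

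The results assume a static field and locations that the agent does not steer in response to the data. Steering needs a model with limited positioning accuracy, since a freely chosen real coordinate could store unlimited information. That model, time-varying fields, and the exact constant in Theorem 2(c) for $D>1$ remain open.

## References

[1] C. E. Rasmussen and C. K. I. Williams, *Gaussian Processes for Machine Learning*. MIT Press, 2006.

[2] L. Csató and M. Opper, "Sparse on-line Gaussian processes," *Neural Computation*, vol. 14, no. 3, pp. 641–668, 2002.

[3] D. R. Burt, C. E. Rasmussen, and M. van der Wilk, "Rates of convergence for sparse variational Gaussian process regression," in *Proc. of the International Conference on Machine Learning*, 2019.

[4] N. Lawrence, M. Seeger, and R. Herbrich, "Fast sparse Gaussian process methods: The informative vector machine," in *Advances in Neural Information Processing Systems*, 2003.

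[5] A. Krause, A. Singh, and C. Guestrin, "Near-optimal sensor placements in Gaussian processes: Theory, efficient algorithms and empirical studies," *Journal of Machine Learning Research*, vol. 9, pp. 235–284, 2008.

[6] S. Oh, Y. Xu, and J. Choi, "Explorative navigation of mobile sensor networks using sparse Gaussian processes," in *Proc. of the IEEE Conference on Decision and Control*, 2010.

[7] A. Gong, K. Choi, and R. Dwivedi, "Supervised kernel thinning," in *Advances in Neural Information Processing Systems*, 2024.

[8] N. Immorlica, B. Lucier, M. Mobius, and J. Siderius, "Online algorithms with limited data retention," arXiv:2404.10997, 2024.

[9] T. M. Cover, "Hypothesis testing with finite statistics," *Annals of Mathematical Statistics*, vol. 40, no. 3, pp. 828–835, 1969.

[10] T. Berg, O. Ordentlich, and O. Shayevitz, "Statistical inference with limited memory: A survey," arXiv:2312.15225.

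[11] M. Braverman, S. Garg, and O. Zamir, "Tight space complexity of the coin problem," Electronic Colloquium on Computational Complexity, Report TR21-083, 2021.

[12] Z. Wu, Z. Wang, and M. Deng, "The cost of working memory in streaming mean estimation," arXiv:2610.39540, 2026.
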